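# Histogram selection in regression with finitely many moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the choice of a piecewise constant estimator in fixed design regression, among an arbitrary collection of partitions built from an initial partition with $m$ cells of at least $N$ points. Sauvé obtained the Gaussian oracle inequality for this problem under exponential moments, a known bound on the regression function, and $N\ge(\log n)^2$. With a different selection rule, we obtain it under a second moment, for every regression function, as soon as $N$ is of order $\log m$. This order is necessary, and no deterministic penalty gives the same result for least squares. Our theorem also covers every $N\ge1$ and every moment order $p\ge2$. For small cells it exhibits a trade-off between the leading constant of the oracle inequality and the size of the penalty, which we show to be sharp.

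**Mathematics Subject Classification.** 62G08, 62G05, 62G35.

**Keywords.** CART, change-points, heavy tails, minimax lower bounds, model selection, oracle inequalities.

## 1. Introduction

Let $x_1,\dots,x_n$ be deterministic points of a set $\mathcal X$. The data are
$$Y_i=s(x_i)+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
where the $\varepsilon_i$ are independent and centered. The function $s$ is to be estimated in the norm given by $\|u\|_n^2=n^{-1}\sum_iu(x_i)^2$.

Fix a partition $M_0$ of $\mathcal X$ into $m$ cells, each containing at least $N$ design points. Let $\mathcal M_n$ be a collection of partitions whose cells are unions of cells of $M_0$. For $M\in\mathcal M_n$, let $s_M$ and $\hat s_M$ be the projections of $s$ and $Y$ on the space $S_M$ of functions that are constant on the cells of $M$. Given weights with $\sum_Me^{-w_M}\le1$, one looks for a data driven partition $\hat M$ such that
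$$\mathbb E\|s-\hat s_{\hat M}\|_n^2\le C\inf_{M\in\mathcal M_n}\Big\{\|s-s_M\|_n^2+K\frac{\sigma^2}{n}(|M|+w_M)\Big\},\tag{2}$$
where $\sigma$ measures the size of the perturbations.

Penalized least squares satisfies (2) for Gaussian perturbations (Birgé and Massart [8]) and for sub-Gaussian ones (Baraud, Comte and Viennet [5]). Under finitely many moments, Baraud [2] treats collections of polynomial complexity. Sauvé [16, Theorem 3.1] allows exponential complexity beyond the sub-Gaussian case. She assumes i.i.d. perturbations with exponential moments, a known bound on $\|s\|_\infty$ which enters the penalty, and $N\ge(\log n)^2$. She also suggests that no finite number of moments is enough for such collections.

Baraud [3, Proposition 1] removes the bound on $\|s\|_\infty$. He keeps the exponential moments, and his constant $K$ stays bounded only if $N$ is at least of order $(\log n)^2$. Zhang, Liu and Yang [19] allow Weibull tails of index $\gamma\le2$, with $w_M^{2/\gamma}$ in place of $w_M$. Other results for heavy tails concern random designs [12, 18], quantiles [14], or the absolute loss [6].

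The effect of $N$ is visible in the estimation of a $k$-sparse vector of $\mathbb R^m$. With one observation per coordinate and tails of polynomial order $p$, the squared minimax rate is $k(m/k)^{2/p}$ (Comminges, Collier, Ndaoud and Tsybakov [9]). With at least of order $k\log(m/k)$ observations per coordinate, a second moment gives the Gaussian rate (Peng, Prasadan and Neykov [15]).

We prove that a suitable selection rule satisfies (2), with any $C>1$, under the sole conditions $\mathbb E\varepsilon_i^2\le\sigma^2$ and $N\gtrsim\log m$. This is a special case of an oracle inequality that holds for all $N\ge1$ when $\mathbb E|\varepsilon_i|^p\le\sigma^p$. For partitions into at most $2k+1$ intervals, we deduce that the smallest term that can be added to $C$ times the bias is of order
$$\frac{\sigma^2}{n}\,k\,r\Big\{\Big(\frac mk\Big)^{2/(pr)}-1\Big\}\qquad\text{when}\qquad\frac{N}{N-r+1}<C<\frac{N}{N-r},\quad r\in\{1,\dots,N\}.$$
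For $r=1$ this is the rate of [9], and for $r\gtrsim\log(m/k)$ it is the Gaussian rate. We also show that Sauvé's suggestion is correct for penalized least squares when $N$ is a power of $\log n$. The criterion therefore has to be changed.

On the technical side, we compare estimators two by two, as in [4, 7]. On the cells where they are close, we truncate the differences of squared residuals, an idea of Audibert and Catoni [1]. On the other cells we use a pilot estimator of the cell means, which is the main new ingredient. It must tolerate up to $N-1$ outliers among $N$ observations, so it has to borrow information from other cells. It does so through a variant of the weighted majority algorithm [13], with forecasts chosen in the spirit of defensive forecasting [17]. To reach the best leading constant we average with an optimal strategy of an antisymmetric game, that is, a maximal lottery [10]. The lower bound uses the classical independent blocks prior [11].

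Section 2 describes the framework and the estimators. Section 3 states the main theorem and discusses its optimality. Section 4 gives the two deviation inequalities on which it rests, and Sections 5 to 7 contain the remaining proofs.

## 2. The statistical framework

### 2.1. The random perturbations

The $\varepsilon_i$ are independent and centered, and for some known $p\ge2$ and $\sigma>0$,
$$\mathbb E|\varepsilon_i|^p\le\sigma^p,\qquad1\le i\le n.\tag{3}$$
They need not be symmetric or identically distributed. Nothing is assumed on $s$.

### 2.2. The piecewise constant estimators

Write $|J|$ for the number of design points in a cell $J$, and $|M|$ for the number of cells of $M$. Enumerate the cells of $M_0$ as $J_1,\dots,J_m$ and put $n_j=|J_j|\ge N$. Let $\bar Y_j$, $\bar\varepsilon_j$ and $\mu_j$ be the averages of $Y$, $\varepsilon$ and $s$ over the design points of $J_j$. Let $v_j^2$ be the average of $(s-\mu_j)^2$ over these points.

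We use the unnormalized norm $\|u\|^2=n\|u\|_n^2$. For $f\in S_{M_0}$ with value $f_j$ on $J_j$, set
$$\ell_j(f)=n_j\{v_j^2+(f_j-\mu_j)^2\},\qquad\ell(f)=\sum_j\ell_j(f)=\|s-f\|^2 .$$
By (3), $\mathbb E\|\hat s_M-s_M\|^2\le\sigma^2|M|$.

The collection $\mathcal M_n$ is finite. We fix real weights such that $\sum_Me^{-w_M}\le1$ and put $d_M=|M|+w_M$. Weights whose sum is only bounded by $\Sigma$, as in [16], are brought to this form by adding $\log\Sigma$.

### 2.3. The selection procedure

Choose $\alpha\in(0,1)$, the proportion of outliers to be tolerated in a cell, and $\theta\in(0,1/8]$. Put
$$r=\lfloor\alpha N\rfloor+1,\qquad q=\frac{pr}2,\qquad\bar\rho=m^{1/q},$$
$$\Phi_q(d)=\min_{1\le\rho\le\bar\rho}\Big\{\frac{\rho\,d}{1+\log\rho}+m\rho^{1-q}\Big\}.\tag{4}$$
Let $\rho_M$ be a minimizer for $d=d_M$, and let $\Phi_M=\sigma^2\Phi_q(d_M)$. Given a deterministic penalty $\mathrm{pen}$, write $P_M=n\,\mathrm{pen}(M)$.

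For $\rho\in[1,\bar\rho]$, define the scales
$$a=\frac{16\sigma}{\theta^2\alpha(1-\alpha)},\qquad a_\rho=9a\sqrt\rho,\qquad h_\rho=\frac{4a_\rho}\theta,\qquad H_\rho=\frac{8h_\rho}\theta,$$
$$B_\rho=\frac{12H_\rho^2}\theta,\qquad\lambda_\rho=\frac{3B_\rho}{3+\log\rho},\qquad R(\rho)=\frac{8a^2}{\theta\alpha^2q_0}\,m\rho^{1-q}.$$
Here $q_0=1$ if $p=2$ and $q_0=p/2-1$ otherwise, so that $q-1\ge q_0$ whenever $q>1$. Note that $\lambda_\rho$ is nondecreasing in $\rho$. Below, $\operatorname{sign}(0)=0$ and ties are broken by fixed rules.

**Step 1: forecasts.** For $M\in\mathcal M_n$, let $z_j(M)$ be a median of those $\bar Y_l$, $l<j$, for which $J_l$ and $J_j$ lie in the same cell of $M$. Set $z_j(M)=0$ if there is no such $l$. Let
$$\psi(t)=\operatorname{sign}(t)\min\{1,(|t|/a-4)_+\}.$$
Start from $\omega_1(M)=e^{-w_M}$. For $j=1,\dots,m$, let $z_j$ be the smallest solution $z$ of
$$\sum_M\omega_j(M)\,\psi(z_j(M)-z)=0,\tag{5}$$
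which exists by the intermediate value theorem. Then set
$$\omega_{j+1}(M)=\omega_j(M)\Big\{1+\tfrac12\psi(z_j(M)-z_j)\operatorname{sign}(\bar Y_j-z_j)\Big\}.$$

**Step 2: the pilot.** Consider the averages of $Y$ over all subsets of $n_j-\lfloor\alpha n_j\rfloor$ observations of $J_j$. Let $I_j$ be the smallest interval containing these averages. The pilot $\hat\mu_j$ is the point of $I_j$ closest to $z_j$.

**Step 3: selection.** Let $\Gamma_M$ be the set of functions of $S_M$ whose value on each $J\in M$ is an integer multiple of $\{2\lambda_{\rho_M}/(\theta|J|)\}^{1/2}$. Let $\hat f_M$ be a point of $\Gamma_M$ closest to $\hat s_M$.

Given $f,g\in S_{M_0}$ and $\rho$, call $j$ *near* if $|f_j-g_j|\le H_\rho$, and *far* otherwise. With $[t]_B$ the projection of $t$ on $[-B,B]$, put
$$\begin{aligned}
T^0_\rho(f,g)&=\sum_{j\text{ near}}\ \sum_{i:\,x_i\in J_j}\big[(Y_i-f_j)^2-(Y_i-g_j)^2\big]_{B_\rho},\\
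T^1_\rho(f,g)&=\sum_{j\text{ far}}n_j\big\{(\hat\mu_j-f_j)^2-(\hat\mu_j-g_j)^2\big\},\\
T^2_\rho(f,g)&=h_\rho^2\sum_{j\text{ far}}n_j\operatorname{sign}\big(|\hat\mu_j-f_j|-|\hat\mu_j-g_j|\big).
\end{aligned}$$
A pair $(M,M')$ is always compared at the level $\rho=\rho_M\wedge\rho_{M'}$. Define
$$G(M,M')=(T^0_\rho+T^1_\rho)(\hat f_M,\hat f_{M'})+P_M-P_{M'},\qquad\hat M=\arg\min_M\max_{M'}G(M,M').$$
Without rounding or truncation, and with all cells declared near, this would be the penalized least squares rule.

**Step 4: an averaged estimator.** This step serves only to obtain the best leading constant. For $g\in S_{M_0}$, define $g^\rho\in S_{M_0}$ by projecting each $g_j$ on $[\hat\mu_j-a_\rho,\hat\mu_j+a_\rho]$. Put $g^*=g^{\hat\rho}$, where $\hat\rho$ maximizes
$$\|g-g^\rho\|^2-4R(\rho)/\theta\qquad\text{over }\rho\in\{\rho_M:M\in\mathcal M_n\}.$$
The matrix
$$G^*(M,M')=(T^0_\rho+6\theta T^1_\rho+T^2_\rho)(\hat f_M,\hat f_{M'})+P_M-P_{M'}$$
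is antisymmetric. By von Neumann's minimax theorem, there is a probability $\hat\nu$ on $\mathcal M_n$ such that
$$\sum_{M'}\hat\nu(M')\,G^*(M,M')\ge0\qquad\text{for all }M.\tag{6}$$
We take the one with the smallest Euclidean norm and set $\tilde s=\sum_M\hat\nu(M)\hat f_M^*$. This estimator is piecewise constant on $M_0$.

## 3. The main theorem

We keep in mind the two collections studied in [16].

**Example 1 (change-points).** Here $\mathcal X=[0,1]$, $x_i=i/n$, and the cells of $M_0$ are intervals. The collection $\mathcal M_n^1$ consists of all partitions into intervals built from $M_0$.

**Example 2 (CART pruning).** The cells of $M_0$ are the leaves of a fixed binary tree. The collection $\mathcal M_n^2$ consists of the partitions given by its pruned subtrees.

**Theorem 3.1.** *Assume (3), and let $\alpha\in(0,1)$ and $\theta\in(0,1/8]$. There exist an absolute constant $c$ and a constant $K=K(p,\alpha,\theta)$ such that the following holds for all $N\ge1$, all collections $\mathcal M_n$ built from $M_0$, and all $s$. If*
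$$\mathrm{pen}(M)\ge K\frac{\sigma^2}n\Phi_q(|M|+w_M)\quad\text{for all }M,\qquad q=\frac p2\big(\lfloor\alpha N\rfloor+1\big),$$
*then*
$$\mathbb E\|s-\hat s_{\hat M}\|_n^2\le(1+c\theta)\inf_M\big\{\|s-s_M\|_n^2+\mathrm{pen}(M)\big\}+\frac{c\,\alpha}{\theta(1-\alpha)}\|s-s_{M_0}\|_n^2\tag{7}$$
*and*
$$\mathbb E\|s-\tilde s\|_n^2\le\frac{1+c\theta}{1-\alpha}\inf_M\big\{\|s-s_M\|_n^2+\mathrm{pen}(M)\big\}.\tag{8}$$

Since $\|s-s_{M_0}\|_n\le\|s-s_M\|_n$ for all $M$, the last term of (7) can be absorbed in the leading constant. For $\alpha=\theta^2$, that constant is $1+O(\theta)$. Moreover, $q\ge\alpha N$, so the choice $\rho=\bar\rho$ in (4) gives $\Phi_q(d)\le2m^{1/(\alpha N)}d$ for $d\ge1$. This proves the following.

**Corollary 3.2.** *Let $C>1$ and $\beta>0$. If $\mathbb E\varepsilon_i^2\le\sigma^2$ for all $i$ and $N\ge\beta\log m$, then $\hat M$, suitably tuned, satisfies (2) for every $s$, with $K$ depending only on $C$ and $\beta$.*

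Compared with the non sub-Gaussian case of [16, Theorem 3.1], exponential moments are replaced by a variance bound and $(\log n)^2$ by $\log m$. The common distribution and the bound on $\|s\|_\infty$ are no longer needed. The first two gains also hold with respect to [3, Proposition 1].

We now return to the examples.

**Example 1.** There are at most $(em/D)^D$ partitions with $D$ cells, so $w_M=|M|\{2+\log(m/|M|)\}$ is admissible. If $1\le k\le m/2$ and $|M|\le2k+1$, then $d_M\le12k\log(m/k)$. Take $\rho=(m/k)^{1/q}$ in (4). Since $\rho\log\rho\le(\rho-1)(1+\log\rho)$ and $q(\rho-1)\ge\log2$, we get
$$\Phi_q(d_M)\le12kq(\rho-1)+k\rho\le15\,kq\big\{(m/k)^{1/q}-1\big\}.\tag{9}$$

**Example 2.** There are at most $4^D$ pruned subtrees with $D$ leaves, so $w_M=|M|\log8$ is admissible. Under the assumptions of Corollary 3.2, a penalty proportional to $\sigma^2|M|/n$ is sufficient.

To discuss optimality, consider Example 1 with $n=mN$ and exactly $N$ points in each cell. For integers $1\le k\le m/2$ and $1\le r\le N$, and for $C\ge1$, define
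$$\mathcal R(k,C)=\inf_{\check s}\ \sup\Big\{\mathbb E\|s-\check s\|_n^2-C\min_{M\in\mathcal M_n^1,\ |M|\le2k+1}\|s-s_M\|_n^2\Big\},$$
$$\Psi(k,r)=\frac{\sigma^2}n\,kr\big\{(m/k)^{2/(pr)}-1\big\}.$$
The infimum is over all estimators. The supremum is over all $s$ and all perturbations satisfying the assumptions of Section 2.1.

**Theorem 3.3.**

*(a) If $C>1/(1-\alpha)$, then $\mathcal R(k,C)\le K'\,\Psi(k,\lfloor\alpha N\rfloor+1)$ with $K'=K'(p,\alpha,C)$. A single estimator achieves this for all $k$.*

*(b) If $\delta=1-C(1-r/N)>0$, then $\mathcal R(k,C)\ge c_p\,\delta^2\,\Psi(k,r)$, where $c_p>0$ depends only on $p$. This already holds for i.i.d. perturbations with a suitable known distribution.*

*In particular, if $N/(N-r+1)<C<N/(N-r)$, with $N/0=\infty$, then $\mathcal R(k,C)/\Psi(k,r)$ lies between two positive constants depending only on $p$, $N$ and $C$.*

For instance, let $p=2$, $N=3$ and $k=1$. Then $n\mathcal R/\sigma^2$ is of order $m$ for $1<C<3/2$, of order $m^{1/2}$ for $3/2<C<3$, and of order $m^{1/3}$ for $C>3$.

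A penalized least squares estimator with a deterministic penalty depends on the data only through $\bar Y_1,\dots,\bar Y_m$. The next result shows what this costs.

**Proposition 3.4.** *In the setting of Theorem 3.3, let $\check s$ be any function of $(\bar Y_1,\dots,\bar Y_m)$. There are i.i.d. centered perturbations satisfying (3), a partition $M\in\mathcal M_n^1$ with $|M|\le3$, and $s\in S_M$, such that*
$$\mathbb E\|s-\check s\|_n^2\ge\frac{\sigma^2\,n^{2/p}}{16\,Nn}.$$

For $p=2$ and $N$ of order $(\log n)^2$, this lower bound is of order $\sigma^2/(\log n)^2$. On the same functions, the risk of $\hat s_{\hat M}$ is $O(\sigma^2\log n/n)$.

**Remark 3.5.** The order $\log m$ in Corollary 3.2 cannot be lowered, even under exponential moments. In Section 7 we show that, for centered standard exponential perturbations, the minimax risk over the functions of Proposition 3.4 is at least $(\log m)^2/(6Nn)$. Inequality (2) would bound it by a multiple of $(\log m)/n$.

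**Remark 3.6.** Our constant $K$ is much larger than the constants of [16]. The procedure uses $\sigma$ and $p$, and it runs over the whole collection, so we make no claim of computational efficiency. The full trade-off of Theorem 3.3 is proved for $\tilde s$, not for $\hat s_{\hat M}$, and the critical values $C=N/(N-r)$ are not settled. For small collections, or for sub-Gaussian perturbations with small cells, the penalties of [2] and [5] can be smaller than ours.

## 4. Two deviation inequalities

In Sections 4 to 6, $\kappa$ denotes constants that depend only on $(p,\alpha,\theta)$ and may change from line to line. They do not depend on the penalty. We have $\|\hat f_M-\hat s_M\|^2\le|M|\lambda_{\rho_M}/(2\theta)$. Together with (4), this gives
$$\sigma^2(d_M+\bar\rho)\le\Phi_M,\qquad\lambda_{\bar\rho}+\lambda_{\rho_M}d_M+R(\rho_M)+\|\hat f_M-\hat s_M\|^2\le\kappa\Phi_M.\tag{10}$$

The first lemma controls the near cells for all pairs of partitions at once.

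**Lemma 4.1.** *There is a random variable $Z\ge0$ with $\mathbb EZ\le\lambda_{\bar\rho}$ such that, for all $M,M'\in\mathcal M_n$, $f\in\Gamma_M$ and $g\in\Gamma_{M'}$, and with $\rho=\rho_M\wedge\rho_{M'}$,*
$$T^0_\rho(f,g)\le\sum_{j\text{ near}}\{\ell_j(f)-\ell_j(g)\}+2\theta\{\ell(f)+\ell(g)\}+\lambda_\rho(d_M+d_{M'})+Z.\tag{11}$$

*Proof.* Fix $M,M',f,g$ and omit the index $\rho$ from $H$, $B$ and $\lambda$. Let $j$ be near and $x_i\in J_j$. Put
$$\delta=g_j-f_j,\qquad y=s(x_i)-\frac{f_j+g_j}2,\qquad\Delta=2\delta y,\qquad V=2\delta\varepsilon_i .$$
The difference of $(s(x_i)-f_j)^2$ and $(s(x_i)-g_j)^2$ is $\Delta$, and their sum is $b=2y^2+\delta^2/2$. The corresponding term of $T^0$ is $[\Delta+V]_B$. We claim that $X=[\Delta+V]_B-\Delta$ satisfies
$$\mathbb Ee^{X/\lambda}\le e^{\theta b/\lambda}.\tag{12}$$

If $|\Delta|\ge B/2$, the claim follows from
$$X\le3|\Delta|=\frac{\theta B|\Delta|}{4H^2}\le\frac{\theta\Delta^2}{2\delta^2}\le\theta b .$$

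If $|\Delta|<B/2$, then $X$ is the projection of $V$ on an interval containing $[-B/2,B/2]$. Hence $|X|\le|V|$ and $X\le3B/2$. Using $(x-t)_+\le x^2/(4t)$ and $\lambda\le B$, we get
$$\mathbb EX=\mathbb E(X-V)\le\mathbb E(|V|-B/2)_+\le\frac{\mathbb EV^2}{2\lambda}.$$
The inequality $e^t\le1+t+\frac12t^2e^{t_+}$ now yields
$$\mathbb Ee^{X/\lambda}\le1+\frac{4\delta^2\sigma^2}{\lambda^2}e^{3B/(2\lambda)}=1+\frac{4\delta^2\sigma^2e^{3/2}\sqrt\rho}{\lambda^2}.$$
Since $3+\log\rho\le3\sqrt\rho$ and $H^2\ge3\sigma^2\rho$, we have $\theta\lambda\ge36\sigma^2\sqrt\rho\ge8e^{3/2}\sigma^2\sqrt\rho$. The last display is therefore at most $1+\theta\delta^2/(2\lambda)$, which proves (12).

By independence and Markov's inequality, the probability that (11) fails when $Z$ is replaced by $t>0$ is at most
$$\exp\Big\{-\frac{\theta\ell(f)}{\lambda_{\rho_M}}-d_M-\frac{\theta\ell(g)}{\lambda_{\rho_{M'}}}-d_{M'}-\frac t{\lambda_{\bar\rho}}\Big\}.$$
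Here we used the monotonicity of $\lambda_\rho$. As $\ell(f)\ge\|f-s_M\|^2$,
$$\sum_{f\in\Gamma_M}e^{-\theta\ell(f)/\lambda_{\rho_M}}\le\Big(\sup_{x\in\mathbb R}\sum_{l\in\mathbb Z}e^{-2(l-x)^2}\Big)^{|M|}\le\big(1+\sqrt{\pi/2}\big)^{|M|}\le e^{|M|}.$$
Summing over $f,g,M,M'$ shows that the smallest $Z\ge0$ for which (11) always holds satisfies $\mathbb P(Z>t)\le e^{-t/\lambda_{\bar\rho}}$. ∎

The second lemma controls the large errors of the pilot at all levels simultaneously. Put
$$\tau^2=\frac\alpha{1-\alpha},\qquad u_j(\rho)=\big(|\hat\mu_j-\mu_j|-a_\rho\big)_+,\qquad U(\rho)=\sum_jn_ju_j(\rho)^2 .$$

**Lemma 4.2.** *There is a random variable $W\ge0$ such that $U(\rho)\le W+R(\rho)$ for all $\rho\in[1,\bar\rho]$, and, for all $M\in\mathcal M_n$,*
$$\mathbb EW\le(1+\theta)\tau^2\ell(s_{M_0})+\theta^2\ell(s_M)+\kappa\Phi_M .$$

## 5. Proof of Lemma 4.2

**The forecasts are rarely wrong.** Call $j$ a *mistake* if $|z_j-\mu_j|>8a$. We first show that, for every $M$,
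$$\mathbb E\,\#\{\text{mistakes}\}\le10\,d_M+25\,\ell(s_M)/a^2.\tag{13}$$

Let $s_{M,j}$ be the value of $s_M$ on $J_j$. Call $j$ *irregular* if $|\mu_j-s_{M,j}|>a$. The number $\iota$ of irregular indices is at most $\ell(s_M)/a^2$. Call $j$ *good* if it is not irregular and $|z_j(M)-s_{M,j}|\le2a$. Whether $j$ is good, and whether it is a mistake, depend only on the observations in $J_1,\dots,J_{j-1}$. By Chebyshev's inequality, $\mathbb P(|\bar\varepsilon_j|\ge a)\le1/256$.

Consider a cell $J\in M$ containing $\iota_J$ irregular indices, and an index $j$ in $J$ with $t>4\iota_J$ predecessors in $J$. Suppose that $|z_j(M)-s_{M,j}|>2a$. Then at least $t/2$ of these predecessors $l$ satisfy $|\bar Y_l-s_{M,j}|>2a$, so at least $t/4$ of them satisfy $|\bar\varepsilon_l|>a$. This has probability at most $2^t256^{-t/4}=2^{-t}$. At most $4\iota_J+1$ indices in $J$ have $t\le4\iota_J$. Summing over $t$ and $J$, and adding the irregular indices, we obtain
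$$\mathbb E\,\#\{j\text{ not good}\}\le5\iota+2|M|.\tag{14}$$

By (5), the total mass of $\omega_j$ does not depend on $j$, so $\omega_{m+1}(M)\le1$. With $\psi_j=\psi(z_j(M)-z_j)$, this reads
$$\sum_j\log\Big\{1+\tfrac12\psi_j\operatorname{sign}(\bar Y_j-z_j)\Big\}\le w_M.\tag{15}$$
Every term is at least $-\log2$.

Let $j$ be good, so that $|z_j(M)-\mu_j|\le3a$. If $\psi_j\ne0$, then $\mu_j-z_j$ has the sign of $\psi_j$ and modulus larger than $a$. Given the past, $\bar Y_j-z_j$ then has this sign with probability at least $255/256$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, the conditional expectation of the $j$-th term of (15) is at least
$$\frac{127}{256}|\psi_j|-\frac14\psi_j^2\ge\frac{|\psi_j|}5 .$$
If $j$ is also a mistake, then $|z_j(M)-z_j|>5a$ and $|\psi_j|=1$. Taking expectations in (15) therefore gives
$$\mathbb E\,\#\{\text{mistakes}\}\le5w_M+(1+5\log2)\,\mathbb E\,\#\{j\text{ not good}\}.$$
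With (14), this proves (13).

**The error of the pilot.** Let $A$ be a subset containing a proportion $\beta\ge1-\alpha$ of the observations of $J_j$. The average of $s-\mu_j$ over $A$ equals
$$\frac1{n_j}\sum_{i:\,x_i\in J_j}(s(x_i)-\mu_j)\big(\beta^{-1}\mathbf 1_{i\in A}-1\big).$$
By the Cauchy–Schwarz inequality, its modulus is at most $v_j\sqrt{(1-\beta)/\beta}\le\tau v_j$.

Let $r_j=\lfloor\alpha n_j\rfloor+1\ge r$, and let $\xi_j$ be the $r_j$-th largest of the $|\varepsilon_i|$ in $J_j$. Deleting the $r_j-1$ largest ones shows that $I_j$ contains a point within $\tau v_j+\xi_j$ of $\mu_j$. The pilot lies between this point and $z_j$. If $j$ is not a mistake, it follows that $|\hat\mu_j-\mu_j|\le8a+\tau v_j+\xi_j$.

In all cases, every point of $I_j$ is within $\tau v_j+a+\zeta_j$ of $\mu_j$, where
$$\zeta_j=\frac1{1-\alpha}\Big(\frac1{n_j}\sum_{i:\,x_i\in J_j}|\varepsilon_i|-\sigma\Big)_+ .$$
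Put $\eta_j=\zeta_j\mathbf 1\{j\text{ is a mistake}\}$. The two bounds give $u_j(\rho)\le\tau v_j+\eta_j+(\xi_j-a\sqrt\rho)_+$. Hence
$$U(\rho)\le(1+\theta)\tau^2\ell(s_{M_0})+\frac4\theta\sum_jn_j\eta_j^2+\frac4\theta\sum_jn_j(\xi_j^2-a^2\rho)_+ .\tag{16}$$

The average of the $|\varepsilon_i|$ over $J_j$ has mean at most $\sigma$ and variance at most $\sigma^2/n_j$. Thus $n_j\mathbb E\zeta_j^2\le\sigma^2/(1-\alpha)^2$. Moreover, $\zeta_j$ is independent of $z_j$. By (13), (10) and the choice of $a$,
$$\frac4\theta\,\mathbb E\sum_jn_j\eta_j^2\le\theta^2\ell(s_M)+\kappa\Phi_M.\tag{17}$$

**The order statistics.** The last sum in (16) equals $a^2\int_\rho^\infty F(t)\,dt$, where $F(t)=\sum_jn_j\mathbf 1\{\xi_j^2>a^2t\}$. Since $n_j\le r_j/\alpha$, we have $\binom{n_j}{r_j}\le(e/\alpha)^{r_j}$. So, for $t\ge1$,
$$\mathbb P(\xi_j^2>a^2t)\le\binom{n_j}{r_j}\Big(\frac{\sigma^p}{a^pt^{p/2}}\Big)^{r_j}\le4^{-r_j}\,t^{-pr_j/2}.\tag{18}$$
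The $\xi_j$ are independent. Consequently both $\mathbb EF(t)$ and $\operatorname{Var}F(t)$ are at most $Q(t)=\alpha^{-2}mt^{-q}$, and
$$\mathbb E\big(F(t)-2Q(t)\big)_+\le\frac{\operatorname{Var}F(t)}{4Q(t)}\le\frac14 .$$

If $q>1$, put $W_1=\int_1^{\bar\rho}(F-2Q)_++\int_{\bar\rho}^\infty F$. Using $q-1\ge q_0$ and $m\bar\rho^{1-q}=\bar\rho$, we get
$$\int_\rho^\infty F\le W_1+\frac{2m\rho^{1-q}}{\alpha^2q_0}\quad\text{for all }\rho\in[1,\bar\rho],\qquad\mathbb EW_1\le\kappa\bar\rho.\tag{19}$$

If $q=1$, then $\bar\rho=m$ and we put $W_1=\int_1^\infty F$. A cell with $r_j\ge2$ contributes at most $1/\alpha$ to $\mathbb EW_1$, by (18). A cell with $r_j=1$ has $n_j\le1/\alpha$ and contributes at most $n_j\mathbb E\xi_j^2/a^2\le n_j^2\sigma^2/a^2\le1$. So (19) holds in this case too.

By (16), (17), (19) and (10), the lemma holds with
$$W=(1+\theta)\tau^2\ell(s_{M_0})+\frac4\theta\sum_jn_j\eta_j^2+\frac{4a^2}\theta W_1 .\qquad∎$$

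## 6. Proof of the main theorem

Only finitely many constants $\kappa$ occur below. We choose $K$ so large that each term $\kappa\Phi_M$ is at most $\theta P_M$.

Put $L_M=\ell(\hat f_M)+P_M$. Since $\hat f_M\in S_M$, Pythagoras' theorem and (10) give
$$\mathbb EL_M\le\ell(s_M)+P_M+\kappa\Phi_M.\tag{20}$$
For a pair $(M,M')$ we write $f=\hat f_M$, $g=\hat f_{M'}$, $\rho=\rho_M\wedge\rho_{M'}$ and $u_j=u_j(\rho)$. By (10),
$$\lambda_\rho(d_M+d_{M'})+R(\rho)\le\kappa(\Phi_M+\Phi_{M'}).\tag{21}$$

### 6.1. Proof of (7)

Let $j$ be far, and put $\delta=g_j-f_j$. The $j$-th term of $T^1_\rho(f,g)$ equals
$$\ell_j(f)-\ell_j(g)+2n_j\delta(\hat\mu_j-\mu_j).$$
Let $t\in[\theta,1]$. As $|\delta|>H_\rho\ge8a_\rho/t$, we have
$$2|\delta|\,|\hat\mu_j-\mu_j|\le2|\delta|(a_\rho+u_j)\le\frac{t\delta^2}2+\frac{4u_j^2}t .$$
Also $n_j\delta^2/2\le\ell_j(f)+\ell_j(g)$. Therefore
$$T^1_\rho(f,g)\le\sum_{j\text{ far}}\big\{(1+t)\ell_j(f)-(1-t)\ell_j(g)\big\}+\frac4tU(\rho).\tag{22}$$
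Take $t=\theta$, add (11), and use Lemma 4.2 and (21). With $Z'=Z+4W/\theta$, we obtain
$$G(M,M')\le(1+3\theta)L_M-(1-3\theta)L_{M'}+Z'\qquad\text{for all }M,M'.$$

Let $M^\circ$ minimize $L_M$. The antisymmetry of $G$ and the definition of $\hat M$ give
$$(1-3\theta)L_{\hat M}-(1+3\theta)L_{M^\circ}-Z'\le G(\hat M,M^\circ)\le\max_{M'}G(M^\circ,M')\le6\theta L_{M^\circ}+Z'.$$
By (10), $\ell(\hat s_{\hat M})\le(1+\theta)\ell(\hat f_{\hat M})+\kappa\Phi_{\hat M}\le(1+\theta)L_{\hat M}$. Hence, for every $M$,
$$\ell(\hat s_{\hat M})\le\frac{1+\theta}{1-3\theta}\Big\{(1+9\theta)L_M+2Z+\frac{8W}\theta\Big\}.$$
We take expectations, using (20), (10) and the two lemmas:
$$\mathbb E\,\ell(\hat s_{\hat M})\le\frac{1+\theta}{1-3\theta}\Big\{(1+17\theta)\big(\ell(s_M)+P_M\big)+\frac{9\tau^2}\theta\ell(s_{M_0})\Big\}.$$
Dividing by $n$ gives (7).

### 6.2. Proof of (8)

We work with the truncated loss
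$$\ell_j^\rho(g)=n_j\big\{v_j^2+(g_j-\mu_j)^2\wedge h_\rho^2\big\},\qquad\ell^\rho(g)=\sum_j\ell_j^\rho(g).$$
It is nondecreasing in $\rho$, and $\ell_j^\rho\le\ell_j$.

**The comparisons control the truncated loss.** Let $j$ be far. If the $j$-th term of $T^2_\rho(f,g)$ is $-n_jh_\rho^2$, it is at most $\ell_j(f)-\ell^\rho_j(g)$. Otherwise $|\hat\mu_j-f_j|>H_\rho/2$, so $|f_j-\mu_j|+u_j\ge H_\rho/4$. This implies $2h_\rho^2\le\theta^2\{(f_j-\mu_j)^2+u_j^2\}$, and then
$$n_jh_\rho^2+\ell_j^\rho(g)\le n_j(v_j^2+2h_\rho^2)\le\ell_j(f)+\theta n_ju_j^2 .$$
Combining the two cases,
$$T^2_\rho(f,g)\le\sum_{j\text{ far}}\{\ell_j(f)-\ell_j^\rho(g)\}+\theta U(\rho).$$
Add to this inequality (11) and $6\theta$ times (22) with $t=1/2$. On the near cells, use $\ell_j(g)\ge(1-3\theta)\ell^\rho_j(g)+3\theta\ell_j(g)$. The result is
$$\begin{aligned}(T^0_\rho+6\theta T^1_\rho+T^2_\rho)(f,g)\le{}&(1+11\theta)\ell(f)-(1-3\theta)\{\ell^\rho(g)+\theta\ell(g)\}\\&+49\theta U(\rho)+\lambda_\rho(d_M+d_{M'})+Z.\end{aligned}\tag{23}$$

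**Correction at a fixed level.** The interval $[\hat\mu_j-a_\rho,\hat\mu_j+a_\rho]$ is at distance $u_j$ from $\mu_j$. Hence
$$|g_j^\rho-\mu_j|\le|g_j-\mu_j|\vee u_j\qquad\text{and}\qquad|g_j^\rho-\mu_j|\le u_j+2a_\rho .$$
The second bound is at most $(1+\theta)u_j$ if $u_j\ge2a_\rho/\theta$, and at most $h_\rho$ otherwise. It follows that, at every level $\rho$,
$$\ell(g^\rho)\le\ell^\rho(g)+(1+\theta)^2U(\rho).\tag{24}$$

**Correction at the chosen level.** We claim that
$$\ell(g^*)\le(1+\theta)^3\{\ell^\rho(g)+\theta\ell(g)+W\}+\kappa R(\rho).\tag{25}$$
Write
$$D(\rho)=\|g-g^\rho\|^2=\sum_jn_j\big(|g_j-\hat\mu_j|-a_\rho\big)_+^2 .$$
At every level, $D(\rho)\le2\ell(g)+2U(\rho)$.

Suppose first that $\hat\rho\ge\rho$. The two projections move $g_j$ in the same direction, and the one at level $\rho$ moves it at least as far. With the definition of $\hat\rho$, this gives
$$\|g^*-g^\rho\|^2\le D(\rho)-D(\hat\rho)\le4R(\rho)/\theta .$$
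So $\ell(g^*)\le(1+\theta)\ell(g^\rho)+\kappa R(\rho)$, and (25) follows from (24) and Lemma 4.2.

Suppose now that $\hat\rho<\rho$. Then
$$\frac4\theta R(\hat\rho)\le D(\hat\rho)+\frac4\theta R(\rho)\le2\ell(g)+2W+2R(\hat\rho)+\frac4\theta R(\rho),$$
so $R(\hat\rho)\le\theta\ell(g)+\theta W+2R(\rho)$. Apply (24) and Lemma 4.2 at the level $\hat\rho$, and use $\ell^{\hat\rho}\le\ell^\rho$. This gives (25) again.

**Conclusion.** By (23), (25), (21) and Lemma 4.2, for all $M$ and $M'$,
$$G^*(M,M')\le(1+11\theta)L_M-\frac{1-3\theta}{(1+\theta)^3}\,\ell(\hat f^*_{M'})+(1+49\theta)W+Z .$$
Average over $M'$ with respect to $\hat\nu$. By (6) and the convexity of $\ell$,
$$\frac{1-3\theta}{(1+\theta)^3}\,\ell(\tilde s)\le(1+11\theta)L_M+(1+49\theta)W+Z .$$
Taking expectations as in Section 6.1 yields
$$\mathbb E\,\ell(\tilde s)\le(1+c\theta)\big\{\ell(s_M)+P_M+\tau^2\ell(s_{M_0})\big\}$$
for an absolute constant $c$. Since $\ell(s_{M_0})\le\ell(s_M)$ and $1+\tau^2=1/(1-\alpha)$, this proves (8). ∎

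## 7. Proofs of the optimality results

### 7.1. Proof of Theorem 3.3

Part (a) follows from (8) and (9), with the smallest allowed penalty and with $\theta$ so small that $1+c\theta\le C(1-\alpha)$. The last assertion follows from (a) and (b) by choosing $\alpha$ with $(r-1)/N<\alpha<1-1/C$.

We prove (b). Let $m'=\lfloor m/k\rfloor\ge2$, and form $k$ disjoint groups of $m'$ cells. For a number $t>0$, let $s^{(j)}$ equal $t$ at the first $r$ design points of $J_j$, and $0$ elsewhere. Put $S=\|s^{(j)}\|^2=rt^2$ and $\eta=\delta/4\le1/4$.

Draw $s$ at random as follows. It vanishes outside the groups. Independently in each group, it vanishes with probability $1-\eta$, and equals $s^{(j)}$ with probability $\eta/m'$ for each cell $j$ of the group. The partition that isolates the chosen cells has at most $2k+1$ intervals, and each chosen cell contributes $S(1-r/N)$ to its unnormalized bias. So the prior mean of $C\min_{|M|\le2k+1}\ell(s_M)$ is at most $k\eta(1-\delta)S$.

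Within one group, let $\mathbb P_0$ and $\mathbb P_j$ be the distributions of the data under $0$ and $s^{(j)}$. We shall choose $t$ and the perturbations so that $\Lambda_j=d\mathbb P_j/d\mathbb P_0$ exists and
$$\mathbb E_0\Lambda_j^2=m'.\tag{26}$$
The $s^{(j)}$ are orthogonal, so $\bar s=\frac1{m'}\sum_j\Lambda_js^{(j)}$ then satisfies $\mathbb E_0\|\bar s\|^2=S$.

The data outside the group are independent of the signal and the data inside it, and we may condition on them. Let $\check s$ be the restriction of an estimator to the group. We may assume that $\mathbb E_0\|\check s\|^2<\infty$. Its Bayes risk is
$$\begin{aligned}(1-\eta)\mathbb E_0\|\check s\|^2+\frac\eta{m'}\sum_j\mathbb E_0\big[\Lambda_j\|\check s-s^{(j)}\|^2\big]&\ge\eta S+\mathbb E_0\big[(1-\eta)\|\check s\|^2-2\eta\langle\check s,\bar s\rangle\big]\\&\ge\eta S-\frac{\eta^2S}{1-\eta}.\end{aligned}$$
Summing over the groups and subtracting the bias term, we find
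$$n\mathcal R(k,C)\ge kS\Big(\eta\delta-\frac{\eta^2}{1-\eta}\Big)\ge\frac{k\delta^2S}6.\tag{27}$$

It remains to achieve (26) with $S$ large. Put $y=2/(pr)\le1$.

*Case $m'\le2^r$.* Take centered Gaussian perturbations with variance $\sigma^2/p$, which satisfy (3). Then $\mathbb E_0\Lambda_j^2=\exp(pS/\sigma^2)$, so (26) holds for $S=\sigma^2(\log m')/p$. Since $y\log m'\le\log2$, we have $m'^y-1\le2y\log m'$. Thus $S\ge\sigma^2r(m'^y-1)/4$.

*Case $m'>2^r$.* Let $\gamma=m'^{-1/r}<1/2$, and let $X$ be geometric, with $\mathbb P(X=l)=(1-\gamma)\gamma^l$ for $l\ge0$. Then
$$\mathbb E|X-\mathbb EX|^p\le2^p\,\mathbb EX^p\le b_p^p\,\gamma,\qquad\text{where }b_p^p=2^p\sum_{l\ge1}l^p2^{1-l}.$$
Take $t=\sigma\gamma^{-1/p}/b_p$, and perturbations distributed as $t(X-\mathbb EX)$. They satisfy (3). The distribution of $X+1$ has density $\gamma^{-1}\mathbf 1_{l\ge1}$ with respect to that of $X$, and this density has second moment $1/\gamma$. Hence $\mathbb E_0\Lambda_j^2=\gamma^{-r}=m'$, and $S=\sigma^2r\,m'^y/b_p^2$.

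Finally, $m/k\le2m'$ and $m'\ge2$ give
$$(m/k)^y-1\le2^y(m'^y-1)+2^y-1\le3(m'^y-1).$$
In both cases, (27) proves (b). ∎

### 7.2. Proof of Remark 3.5

Run the same argument with $k=1$, $r=N$ and $\delta=1$. The prior is then supported on functions that are constant on at most three intervals built from $M_0$. For centered standard exponential perturbations, $\mathbb E_0\Lambda_j^2=e^{Nt}$. So (26) holds with $t=(\log m)/N$, and (27) applies with $S=(\log m)^2/N$. ∎

### 7.3. Proof of Proposition 3.4

Let $t=\sigma n^{1/p}$ and $\varepsilon_i=t(X_i-1/n)$, where the $X_i$ are independent Bernoulli variables with parameter $1/n$. Then $\mathbb E|\varepsilon_i|^p\le t^p\operatorname{Var}X_i\le\sigma^p$.

Put $s^{(j)}=(t/N)\mathbf 1_{J_j}$. Let $E_j$ be the event that the cell averages of $Y$ coincide with those of $s^{(j)}-t/n$. These events are disjoint, and $\check s$ takes a single value $u^{(j)}$ on $E_j$. Under $s=0$, the event $E_j$ has probability $(N/n)(1-1/n)^{n-1}\ge1/(4m)$. Under $s=s^{(j)}$, it has probability $(1-1/n)^n\ge1/4$. Therefore
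$$\mathbb E_0\|\check s\|^2+\frac1m\sum_j\mathbb E_{s^{(j)}}\|\check s-s^{(j)}\|^2\ge\frac1{4m}\sum_j\big\{\|u^{(j)}\|^2+\|u^{(j)}-s^{(j)}\|^2\big\}\ge\frac{t^2}{8N}.$$
One of these $m+1$ risks is at least $t^2/(16N)$. Dividing by $n$ completes the proof. ∎
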